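# ON THE CUT FUNCTIONS OF SWITCHING FAMILIES

Claude

*Autonomous unpublished manuscript*

Gröflin's switching paths polyhedra are shown to have totally dual integral systems by means of an auxiliary digraph, which depends on the solution at hand. We ask whether a single digraph can describe all the ways in which an optimal dual solution is distributed over a set of sources. The answer is negative already for Hoffman's unweighted path systems: they realize every polymatroid on four sources, including the Vámos polymatroid, which no digraph realizes. The number four is best possible. We give a polymatroid on five sources that no switching paths polyhedron realizes, whatever its signs, right-hand side and bounds. With unit capacities, path systems yield $2^{2^{\Omega(n)}}$ matroids on $n$ sources, and some of these are not unions of fewer than $2^{\Omega(n)}$ gammoids.

AMS subject classification: 90C27, 05B35, 52B40, 90C57.

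## 1. Introduction

Take a digraph with node capacities, a set $S$ of sources and a set of ends. For $X\subseteq S$, let $\rho(X)$ be the largest flow that $X$ can send to the ends. This *cut function* is a polymatroid [12], and for unit capacities it is the rank function of a *gammoid* [14]. Gammoids are linearly representable [9]. Consequently any four sources satisfy Ingleton's inequality [5]:

$$\rho(\alpha\beta)+\rho(\alpha\gamma)+\rho(\alpha\delta)+\rho(\beta\gamma)+\rho(\beta\delta)\ \ge\ \rho(\alpha)+\rho(\beta)+\rho(\gamma\delta)+\rho(\alpha\beta\gamma)+\rho(\alpha\beta\delta).\tag{1.1}$$

Hoffman [4] proved the max flow-min cut theorem for abstract paths that are closed under switching, and Gröflin [3] extended it to signed paths and bounded variables. Gröflin's proof ends in an ordinary flow problem, on a digraph built from one optimal dual solution ([3], Lemma 4.1). This suggests two possible improvements. Perhaps one digraph, allowed to be very large, could serve for all the optimal solutions. If not, perhaps the framework is rich enough to produce every polymatroid.

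We show that both fail, and find the number of sources at which each fails. Digraphs realize all polymatroids on three sources, but not on four. Switching paths polyhedra realize all polymatroids on four sources, but not on five. The failure of the first improvement is also large: exponentially many digraphs with integer capacities may be needed, regardless of their size.

The threshold for digraphs is known. In the language of graph cuts, the case of three variables is due to Billionnet and Minoux [1], and the impossibility for four to Živný, Cohen and Jeavons [15]. Systems closed under switching that are not the path families of digraphs are also known (see [6], [10]). Such an example does not by itself exclude a digraph with additional nodes and the same cut function. We know of no earlier result that excludes this, or that restricts the polymatroids obtainable by switching.

Section 2 contains the definitions and the main theorem. The constructions are in section 3. Section 4 provides one lemma on minimum cuts and one on the removal of lower bounds, and section 5 completes the proof.

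## 2. Sources and supplies

We keep the notation of [3]. Let $f(a)$, $a\in A$, be finitely many $0,\pm1$-vectors in $\mathbf R^U$. They are the rows of a matrix $F$ with columns $f_j$. The positive, negative and whole supports of $f(a)$ are $s^+f(a)$, $s^-f(a)$ and $sf(a)$. Each $sf(a)$ is linearly ordered. Its part up to $j$ is $[aj]$ and its part from $j$ on is $[ja]$, both including $j$.

**Definition 2.1** [3]. The vectors form a *switching family* if for all $a,b\in A$ and $j\in sf(a)\cap sf(b)$ an index $ajb\in A$ is given such that, for $*=+,-$,

$$sf(ajb)\cap sf(a)\cap sf(b)\subseteq[aj]\cup[jb],\tag{2.1}$$
$$s^*f(ajb)\cap[bj]\subseteq s^*f(a),\tag{2.2}$$
$$s^*f(ajb)\cap[ja]\subseteq s^*f(b),\tag{2.3}$$
$$sf(ajb)\cap sf(bja)\subseteq sf(a)\cap sf(b).\tag{2.4}$$

A function $h$ on $A$ is *submodular* if always $h(ajb)+h(bja)\le h(a)+h(b)$. It is *supermodular* or *modular* if this holds with $\ge$ or $=$.

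By a *switching paths polyhedron* we mean
$$\Pi=\{x\in\mathbf R^U:\ e\le x\le d,\ Fx\ge r\},$$
where $r$ is supermodular, every column of $F$ is submodular, and $e_j\ge0$ whenever $f_j$ is not modular. The bounds may be infinite and the data need not be integer. This covers the polyhedra $P_1$ of [3], Theorem 2.8, and the polyhedra $P_2$ after replacing $x$ by $-x$.

A *polymatroid* on $S$ is a real, nondecreasing, submodular set function $\rho$ with $\rho(\emptyset)=0$. Its *base polytope* consists of the $z\in\mathbf R^S$ with $z(X)\le\rho(X)$ for all $X$ and $z(S)=\rho(S)$. A polymatroid $\rho$ on $S\cup Z$ has the *contraction* $X\mapsto\rho(X\cup Z)-\rho(Z)$ on $S$.

**Definition 2.2.** A set $S\subseteq U$ is a set of *sources* if each $sf(a)$ contains exactly one element of $S$, and this element comes first and has entry $+1$. The *supply* of $y\in\mathbf R_+^A$ is the vector $(yf_s)_{s\in S}$.

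Suppose that $\min\{cx:x\in\Pi\}$ exists. Consider the optimal dual solutions whose multipliers $y$ of $Fx\ge r$ have sum $T$, and let $\Gamma_T$ be the set of supplies of these $y$. A polymatroid is *realized* if its base polytope is such a set $\Gamma_T$.

**Example 2.3.** A *path system* with sources $S$ is a finite family of sequences of distinct elements, called *paths*, with two properties.

- Each path contains exactly one source, which is its first element.
- If $j$ lies on the paths $P$ and $Q$, then $[Pj]\cup[jQ]$ contains a path $PjQ$. Its order is arbitrary, but it necessarily starts where $P$ does.

These are Hoffman's systems, with sources specified. They are switching families with submodular columns ([3], 3.1).

Give the elements capacities $c\ge0$. A *flow* is a nonnegative weighting of the paths in which the *load* of each element, that is, the total weight of the paths through it, is at most its capacity. An *$X$-cut* is a set meeting every path that starts in $X\subseteq S$. The *cut function* $\rho(X)$ is the least capacity of an $X$-cut. It is a polymatroid by Lemma 4.1. Hoffman's theorem [4] says that the largest value of a flow is $\rho(S)$, attained by an integer flow if $c$ is integer. It follows that

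$$z\ge0\text{ is the supply of a flow}\iff z(X)\le\rho(X)\text{ for all }X\subseteq S.\tag{2.5}$$

For the nontrivial direction, lower the capacity of each source $s$ to $z_s$. An $S$-cut $K$ then still has capacity at least $z(S\cap K)+\rho(S\setminus K)\ge z(S)$. The resulting flow can be taken integer if $c$ and $z$ are.

Thus $\rho$ is realized, with $r=1$, $e=0$, $d=\infty$ and $T=\rho(S)$. For $c=1$, the sets of sources that start disjoint paths are the independent sets of a matroid, which we call the *matroid of the system*.

**Example 2.4.** The simple paths from sources to ends in a digraph, with no arc entering a source, form a path system. Its cut function satisfies (1.1), and so do its contractions. For integer capacities this follows from the representability of gammoids by replicating nodes. For real capacities it follows by scaling and continuity.

**Example 2.5.** On $\{\alpha,\beta,\gamma_1,\dots,\gamma_k\}$, let $\nu_k$ have value $0$ on $\emptyset$, value $2$ on singletons, value $3$ on the pairs $\alpha\beta$, $\alpha\gamma_i$, $\beta\gamma_i$, and value $4$ on all other sets. The inequalities $\nu_k(X+s)+\nu_k(X+s')\ge\nu_k(X)+\nu_k(X+s+s')$ are immediate, so $\nu_k$ is a polymatroid. The function $\nu_2$ is the *Vámos polymatroid*. For it, (1.1) would read $15\ge16$.

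**Theorem 2.6.**

a) *Every polymatroid on at most four elements is the cut function of a path system. This includes $\nu_2$, which is neither the cut function of a digraph nor a contraction of one.*

b) *For any switching paths polyhedron with sources, every nonempty set $\Gamma_T$ is the base polytope of a contraction of the cut function of a path system.*

c) *No positive multiple of the five-element polymatroid $\nu_3$ is realized by a switching paths polyhedron.*

## 3. Examples and applications

**3.1.** We first obtain $\nu_2$, writing $\gamma,\delta$ for $\gamma_1,\gamma_2$. The four sources and an element $w$ have capacity 2. Four more elements $g,h,p,q$ have capacity 1. The nine sequences
$$\alpha p,\quad\alpha gw,\quad\beta gw,\quad\beta hp,\quad\beta hq,\quad\beta hw,\quad\gamma q,\quad\gamma gw,\quad\delta w$$
are all the paths from sources to ends of an acyclic digraph. Add a tenth path $\gamma ghp$.

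Switching at a first or last element is trivial. Switching the new path at $g$ or $h$ produces only four sequences that are not paths, and each contains one:
$$\alpha ghp\supseteq\alpha p,\qquad\beta ghp\supseteq\beta hp,\qquad\gamma ghq\supseteq\gamma q,\qquad\gamma ghw\supseteq\gamma gw.$$
So we have a path system.

The pairs $\alpha\beta$, $\alpha\gamma$, $\beta\gamma$, $\alpha\delta$, $\beta\delta$ have the respective cuts $\{p,g,h\}$, $\{p,q,g\}$, $\{q,g,h\}$, $\{p,w\}$, $\{h,w\}$, each of capacity 3. The set $\{p,q,w\}$ meets all paths, and each source is a cut for itself. Hence $\rho\le\nu_2$. The flows
$$\alpha p+\gamma q+\beta gw+\beta hw,\qquad\alpha p+\beta hq+2\,\delta w,\qquad\gamma q+\gamma ghp+2\,\delta w,\qquad\alpha p+\alpha gw+\gamma q,$$
together with their restrictions to subsets of the sources, give $\rho\ge\nu_2$.

**3.2.** In this system, replace each element of capacity 2 by two copies of capacity 1, and each path by all its versions. Closure under switching persists, since each element of $PjQ$ has a copy in $[Pj]\cup[jQ]$.

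By (2.5), the matroid of the new system has rank 4 on four pairs, and its only dependent sets of size at most 4 are five of the six unions of two pairs. *Thus the Vámos matroid, which is representable over no field, is the matroid of a path system.*

**3.3.** We now prove Theorem 2.6 a). By Matúš and Studený [11] (see also [8]), every polymatroid on four elements is a nonnegative combination of the following 41:

- the six obtained from $\nu_2$ by permuting the elements;
- the rank functions of the matroids of rank one, of $U_{2,4}$, of $U_{3,4}$, and of $U_{2,3}$ with an added loop or parallel element;
- the functions $\min\{k,\ |X|+|X\cap\{s\}|\}$, for $k=2,3$ and any element $s$.

The last 35 come from digraphs whose sources have large capacity. Join each source other than a loop to a node representing its parallel class. This node has capacity 1, except that it has capacity 2 for the special element $s$. Join these nodes to one end, whose capacity is the rank.

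Multiples of cut functions are obtained by scaling. To add cut functions, take disjoint copies of the systems. For each $s\in S$, put one new source of large capacity in front of all paths starting at a copy of $s$. Paths from different copies share at most their first element, so this is again a path system.

Smaller ground sets are handled by adding loops. Then $\nu_2$ cannot occur in the combination, so a digraph suffices. The assertion about $\nu_2$ and digraphs follows from Examples 2.4 and 2.5. ∎

**3.4.** Adding suitable paths to a digraph also gives exponential lower bounds.

**Theorem 3.1.** *Let $m\ge2$ and $n=8m+1$.*

a) *At least $2^{2^m}$ matroids on $n$ given sources are matroids of path systems on $2n$ elements. For one of them, the family of independent sets is not a union of fewer than $2^{m+2}/n^3$ such families of representable matroids, and in particular of gammoids.*

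b) *There is a path system with $n$ sources and capacities 1 and 2 in which any set containing a minimum $X$-cut for every $X\subseteq S$ has at least $2^m$ elements.*

Part a) is best possible up to the constants in the exponents, as there are only $2^n$ sets of sources. Part b) contrasts with the cut-covering lemma of Kratsch and Wahlström [7], by which polynomially many elements suffice in a digraph with such capacities.

**Proof.** For $1\le i\le m$ and $b\in\{0,1\}$ take nodes $u_i^b,v_i^b,p_i^b,q_i^b$. Each such node $x$ has its own source $\hat x$ and an arc $\hat x\to x$. Add a source $o$ and a node $t$. The remaining arcs are, for all $b,b'$,
$$o\to u_1^b,\qquad u_i^b\to u_{i+1}^{b'},\qquad v_i^b\to v_{i+1}^{b'},\qquad v_m^b\to t,$$
$$u_i^b\to p_i^b,\qquad u_i^b\to q_i^b,\qquad v_i^b\to q_i^b,\qquad u_i^b\to v_i^{1-b},\qquad\hat u_i^b\to v_i^b.$$
This digraph $D$ is acyclic. Its ends are the $p_i^b$, the $q_i^b$ and $t$. Call its paths from sources to ends *ordinary*. Fix any $W\subseteq\{0,1\}^m$, and for each $w\in W$ add the path
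$$P_w=(o,\ u_1^{w_1},\dots,u_m^{w_m},\ v_1^{w_1},\dots,v_m^{w_m},\ t).$$

i) We check closure under switching. Let $j$ lie on $P=P_w$ and on another path $Q$.

Suppose $j$ is $o$ or a $u$-node. If $Q$ is ordinary, then $[Pj]\cup[jQ]$ is an ordinary path. For arbitrary $Q$, the set $[Qj]\cup[jP]$ contains $t$ and all $v_i^{w_i}$. If $[Qj]$ contains some $u_i^{1-w_i}$ or starts at some $\hat u_i^{w_i}$, the arc from there to $v_i^{w_i}$ gives an ordinary path in this set. Otherwise $[Qj]=[Pj]$, and the set is $P$.

Suppose $j$ is $t$ or a $v$-node. If $Q$ is ordinary, so is $[Qj]\cup[jP]$. For arbitrary $Q$, the set $[Pj]\cup[jQ]$ contains $o$ and all $u_i^{w_i}$. If $[jQ]$ contains some $v_i^{1-w_i}$ or ends at some $q_i^{w_i}$, the arc to there from $u_i^{w_i}$ gives an ordinary path in this set. Otherwise the set is $P$.

Exchanging the roles of $P$ and $Q$ covers the remaining switches of two added paths.

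ii) For any $w\in\{0,1\}^m$ put
$$K_w=\{p_i^{w_i},\ q_i^{w_i},\ u_i^{1-w_i},\ v_i^{1-w_i}:\ 1\le i\le m\},\qquad X_w=\{\hat x:x\in K_w\}.$$
The set $X_w$ starts $4m$ disjoint paths avoiding the nodes of $P_w$: continue from $u_i^{1-w_i}$ to $p_i^{1-w_i}$, and from $v_i^{1-w_i}$ to $q_i^{1-w_i}$. So $X_w+o$ is independent if $w\in W$.

On the other hand, every arc leaving $X_w$ enters $K_w$. A path of $D$ from $o$ that avoids $K_w$ stays on the nodes $u_i^{w_i}$ and reaches no end. Every $P_{w'}$ with $w'\ne w$ also meets $K_w$. Hence $X_w+o$ is dependent if $w\notin W$.

Different sets $W$ therefore give different matroids. Nelson [13] proved that for $n\ge12$ there are at most $2^{n^3/4}$ representable matroids on $n$ given elements. At most $2^{kn^3/4}$ families are unions of $k$ of them, and a) follows.

iii) For b), take $W=\{0,1\}^m$ and give all nodes capacity 2. Insert in each $P_w$, between its $u$-nodes and its $v$-nodes, a private element $g_w$ of capacity 1. The proof in i) is unaffected.

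Weight 2 on the $4m$ paths above and weight 1 on $P_w$ give a flow of value $8m+1$ from $X_w+o$. This equals the capacity of the cut $K_w+g_w$. Every minimum cut for $X_w+o$ is saturated by this flow and has odd capacity, so it contains $g_w$. ∎

## 4. Cuts and segments

The first lemma adapts the usual uncrossing of minimum cuts to path systems. For a set $K$, let $B(K)$ consist of the elements $j$ such that $[jP]$ meets $K$ for every path $P$ through $j$. Clearly $K\subseteq B(K)$, and $L\subseteq B(K)$ implies $B(L)\subseteq B(K)$. Moreover:

**(4.1)** If $K$ is an $X$-cut, $P$ starts in $X$, and no element before $j$ on $P$ is in $K$, then $j\in B(K)$.

Indeed, for any path $Q$ through $j$, the path $PjQ$ meets $K$, and it can do so only in $[jQ]$.

**Lemma 4.1.** *The cut function $\rho$ of a path system is a polymatroid. If $c>0$, there are minimum $X$-cuts $K_X$, $X\subseteq S$, such that, with $B_X=B(K_X)$:*

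(i) *$K_X\subseteq B_Y$ whenever $X\subseteq Y$.*

(ii) *If $\rho(X)+\rho(Y)=\rho(X\cap Y)+\rho(X\cup Y)$, then*
$$K_{X\cap Y}=(K_X\cap B_Y)\cup(K_Y\cap B_X),$$
*and some minimum $(X\cup Y)$-cut $J$ satisfies $K_X\setminus B_Y\subseteq J$ and $B_X\cup B_Y\subseteq B(J)$.*

**Proof.** For an $X$-cut $K$ and a $Y$-cut $L$ define
$$K\wedge L=(K\cap B(L))\cup(L\cap B(K)),$$
$$K\vee L=(K\setminus B(L))\cup(L\setminus B(K))\cup(K\cap L).$$
Each element occurs as often in these two sets as in $K$ and $L$.

On a path from $X\cap Y$, the first element in $K\cup L$ belongs to $K\wedge L$, by (4.1). On any path meeting $K\cup L$, the last element in $K\cup L$ belongs to $K\vee L$. Thus $K\wedge L$ is an $(X\cap Y)$-cut, $K\vee L$ is an $(X\cup Y)$-cut, and $K\cup L\subseteq B(K\vee L)$. This proves submodularity. Monotonicity is clear.

Choose $K_X$ among the minimum $X$-cuts with $B_X$ maximal under inclusion. Let $X\subseteq Y$ and let $K$ be any minimum $X$-cut. Then $K\vee K_Y$ is a minimum $Y$-cut and $B(K\vee K_Y)\supseteq B_Y\cup K$. By maximality,
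$$K\subseteq B_Y,\tag{4.2}$$
which includes (i). We also have
$$K_Y\cap B_X\subseteq K_X\qquad(X\subseteq Y).\tag{4.3}$$
To see this, let $j\in K_Y\cap B_X$. Since $c>0$, some path $P$ meets $K_Y$ only in $j$. It has an element $j'\in K_X$ at or after $j$. By (i), it has an element of $K_Y$ at or after $j'$. So $j'=j$.

Under the hypothesis of (ii), both $K_X\wedge K_Y$ and $J=K_X\vee K_Y$ are minimum cuts. The former lies in $B_{X\cap Y}$ by (4.2), hence in $K_{X\cap Y}$ by (4.3). Since the capacities agree, the two sets are equal. ∎

The second lemma concerns lower bounds on loads. Consider a path system whose paths all end in the same element $t$. Suppose that certain elements, including $t$ and the sources, are called *rigid*, and that:

**(4.4)** $PjQ$ can be chosen to contain every rigid element of $[Pj]\cup[jQ]$.

**(4.5)** If $m$ is rigid and $m,j$ both lie on two paths, then they occur in the same order on both.

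**Lemma 4.2.** *Assume (4.4) and (4.5). Give each element $j\notin S+t$ a finite interval $[l_j,u_j]\subseteq\mathbf R_+$, with $l_j=0$ unless $j$ is rigid. Let $\Gamma$ be the set of supplies of the nonnegative path weightings of total $T$ whose loads lie in these intervals. If $\Gamma\neq\emptyset$, it is the base polytope of a contraction of the cut function of a path system.*

**Proof.** A *segment* is the part of a path from one rigid element to the next, both included. It is *minimal* if no segment with the same first and last elements is a proper subset of it.

i) Let segments $\sigma_1,\dots,\sigma_k$ lead from a source $m_0$ through $m_1,\dots,m_k$. We claim that some path has $m_0,\dots,m_k$ as its first rigid elements, in this order, and has its part up to $m_k$ inside $\sigma_1\cup\dots\cup\sigma_k$.

This is clear for $k=1$. Let $P$ be such a path for $k$, let $Q$ contain $\sigma_{k+1}$, and put $R=Pm_kQ$. By (4.5), the elements of $R$ before $m_k$ come from $[Pm_k]$, and those after $m_k$ come from $[m_kQ]$. By (4.4) and (4.5), the rigid elements of these two parts all occur in $R$, in their old order. The elements of $R$ between $m_k$ and $m_{k+1}$ precede $m_{k+1}$ on $Q$, so they lie in $\sigma_{k+1}$. The claim follows by induction.

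Every segment can be reached from a source by segments, and no path repeats an element. So the segments, viewed as arcs on the rigid elements, form an acyclic digraph.

ii) Let $\sigma\subseteq P$ be a minimal segment from $m$ to $m'$, and $\tau\subseteq Q$ one from $n$ to $n'$. Suppose they share a nonrigid element $j$. We claim that $[\sigma j]\cup[j\tau]$ contains a segment from $m$ to $n'$.

The path $R=PjQ$ contains $m$ and $n'$, and these are distinct by (4.5). Suppose that $n'$ precedes $m$ on $R$. Then $R'=RmP$ contains $n',m,m'$ in this order. As in i), its part from $m$ to $m'$ is a segment inside $\sigma$. By minimality that part contains $j$. So $j$ follows $n'$ on $R'$ but precedes it on $Q$, contrary to (4.5).

Hence $m$ precedes $n'$ on $R$. By (4.5), an element between them either lies in $[Pj]$ after $m$, or lies in $[jQ]$ before $n'$. This proves the claim.

iii) Let $M$ be the set of rigid elements outside $S+t$. Split each $m\in M$ into $m^{\rm in}$, which ends segments, and $m^{\rm out}$, which starts them. Take as paths all minimal segments, together with one *bypass* $(m^{\rm out},b_m,m^{\rm in})$ for each $m\in M$, where $b_m$ is new. By ii), this is a path system with sources $S\cup Z$, where $Z=\{m^{\rm out}:m\in M\}$.

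Give capacity $u_m$ to $m^{\rm in}$ and $m^{\rm out}$, capacity $u_m-l_m$ to $b_m$, capacity $u_j$ to each nonrigid $j$, and capacity $T$ to the elements of $S+t$. We show that $z\in\Gamma$ if and only if $z(S)=T$ and some flow has supply $z$ on $S$ and $u_m$ at each $m^{\rm out}$.

Given a weighting with supply $z$, cut its paths into segments, shrink these to minimal ones, and fill up each $m$ through its bypass. This gives the required flow.

Conversely, such a flow has value $T+u(M)$, which is the total capacity of the last elements. It therefore saturates them all. After the bypasses are discarded, the same amount enters and leaves each $m\in M$, and this amount lies in $[l_m,u_m]$. By acyclicity, the flow decomposes into chains of segments from $S$ to $t$. By i), each chain contains an original path with the same rigid elements. So $z\in\Gamma$.

Let $\rho$ be the new cut function. Since $\Gamma\ne\emptyset$, we have $\rho(Z)=u(M)$ and $\rho(S\cup Z)=T+u(M)$. The face of the base polytope of $\rho$ on which $Z$ is tight is the product of the base polytopes of the restriction to $Z$ and of the contraction by $Z$. By (2.5), $\Gamma$ is the second factor. ∎

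## 5. Proof of the theorem

Part a) was proved in 3.3. Steps i) to iii) prove b), and steps iv) to vi) prove c). The exchanges in i) and ii) follow section 5 of [3].

**i) The optimal dual solutions.** Fix an optimal $x^*\in\Pi$. Put $l_i=c_i$ if $x_i^*>e_i$, and $l_i=-\infty$ otherwise. Put $u_i=c_i$ if $x_i^*<d_i$, and $u_i=\infty$ otherwise. By complementary slackness, $y\ge0$ is part of an optimal dual solution exactly when it uses only rows tight at $x^*$ and
$$l_i\le yf_i\le u_i\qquad(i\in U).\tag{5.1}$$

For tight rows $a,b$ with a common element $j$, let $\Delta=f(a)+f(b)-f(ajb)-f(bja)\ge0$. We have $x_i^*\ge0$ wherever $\Delta_i>0$. Hence
$$r(a)+r(b)=\Delta x^*+(f(ajb)+f(bja))x^*\ge r(ajb)+r(bja)\ge r(a)+r(b).$$
So $ajb$ and $bja$ are tight, and $\Delta_i=0$ whenever $l_i$ is finite. From now on we keep only the tight rows. Every column with finite $l_i$ is then modular.

The source columns are submodular and have a constant sum, so they too are modular. Together with (2.2), this shows that $ajb$ has the same source as $a$.

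**ii) Each element can be used with one sign.** Fix $z\in\Gamma_T$. The solutions $y\ge0$ of (5.1) with supply $z$ form a compact set. Choose one that minimizes $\sum_{a,i}y_af_i(a)$ and, subject to this, $\sum_{a,i}y_a|f_i(a)|$.

Suppose $y_a,y_b>0$ and $f_j(a)=-f_j(b)\ne0$. Move a small weight from each of $a,b$ to each of $ajb,bja$. This preserves (5.1) and the supply, so $\Delta=0$ by the first minimization. With (2.4), it follows that
$$|f_i(ajb)|+|f_i(bja)|\le|f_i(a)|+|f_i(b)|\qquad(i\in U).$$
For $i=j$, the left side is zero by (2.2) and (2.3). This contradicts the second minimization. So $y$ uses each element with at most one sign.

**iii) Removing the signs.** Replace $f(a)$ by the sequence $P_a$ of signed elements $i^\sigma$, where $\sigma=f_i(a)\neq0$. Call $i^\sigma$

- *forbidden* if the interval $\sigma[l_i,u_i]$ contains only negative numbers;
- *rigid* if this interval contains only positive numbers;
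- *optional* if $\sigma=-1$ and $l_i=-\infty$.

An optional element may be rigid, but is not forbidden. Discard every $P_a$ that contains a forbidden element. Require the load of each remaining $i^\sigma$ to lie in $\sigma[l_i,u_i]\cap[0,T]$.

A weighting of total $T$ that meets these requirements satisfies (5.1). Conversely, the solutions found in ii) meet them. So the set of supplies is still $\Gamma_T$. It stays the same if we also admit all sequences obtained by omitting optional elements, since these elements have no effective upper bound.

Let $P_a,P_b$ be undiscarded sequences with a common signed element $j$, and put $H=[P_aj]\cup[jP_b]$. We need two facts.

*Every nonoptional $i^\sigma\in P_{ajb}$ lies in $H$.* Here $\sigma f_i$ is submodular. If neither $P_a$ nor $P_b$ contained $i^\sigma$, then
$$0\ge\sigma f_i(a)+\sigma f_i(b)\ge1+\sigma f_i(bja)\ge0.$$
This forces $f_i(a)=f_i(b)=0$ and $f_i(bja)\neq0$, contrary to (2.4). If exactly one of them contains $i^\sigma$, then (2.2) or (2.3) places it in $H$. If both do, (2.1) does. In particular $P_{ajb}$ is not discarded, and by symmetry neither is $P_{bja}$.

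*Every rigid $i^\sigma\in H$ lies in $P_{ajb}$.* Here $\sigma f_i$ is supermodular, and it takes only the values $0,1$ on undiscarded rows. If $i^\sigma$ lies in both $P_a$ and $P_b$, it therefore lies in both $P_{ajb}$ and $P_{bja}$. If it lies in only one, then (2.2) or (2.3), applied to $bja$, excludes it from $P_{bja}$. So it lies in $P_{ajb}$.

In the case where the rigid element lies in both $P_a$ and $P_b$, apply (2.1) to $ajb$ and to $bja$. This shows that it lies on the same side of $j$ in $P_a$ and $P_b$, which is (4.5).

If $P$ and $Q$ arise from $P_a$ and $P_b$ by omitting optional elements, let $PjQ$ be $P_{ajb}$ with the optional elements outside $[Pj]\cup[jQ]$ omitted. The two facts give closure under switching and (4.4).

Finally, put a new copy of its source in front of each sequence, and a common new element $t$ at the end. Declare these new elements rigid, and take the copies as the sources. Lemma 4.2 now proves b).

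**iv) Three cuts must overlap.** Suppose a positive multiple of $\nu_3$ is realized. By b) and scaling, there is a path system with sources $\{\alpha,\beta,\gamma_1,\gamma_2,\gamma_3\}\cup Z$ such that
$$\rho(X\cup Z)=\kappa+\nu_3(X),\qquad\kappa=\rho(Z).$$
Deleting the paths through elements of capacity zero, we may assume $c>0$.

Write $K_X$ and $B_X$ for the sets of Lemma 4.1 belonging to $X\cup Z$. Part (ii) of that lemma applies to $\gamma_i,\gamma_k$ for $i\ne k$. It also applies to any two distinct pairs of $\nu_3$-value 3 with a common element. In particular,
$$K_{\gamma_i}\cap K_{\gamma_k}\subseteq K_\emptyset\subseteq K_{\gamma_i}\cup K_{\gamma_k}\qquad(i\ne k).\tag{5.2}$$

Fix $\gamma=\gamma_i$. Let $O_i$ be the set of elements lying in at least two of $K_\alpha,K_\beta,K_\gamma$. With $\chi$ denoting incidence vectors, put
$$\lambda=\chi(K_{\alpha\beta})+\chi(K_{\alpha\gamma})+\chi(K_{\beta\gamma})-\chi(K_\alpha)-\chi(K_\beta)-\chi(K_\gamma)+\chi(O_i).$$

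By Lemma 4.1(ii), $K_\alpha\subseteq K_{\alpha\beta}\cup K_{\alpha\gamma}$, and similarly for $\beta$ and $\gamma$. An element in one, two or three of the singleton cuts is thus in at least one, one or two of the pair cuts, respectively. Hence $\lambda\ge0$.

Take a path from $Z\cup\{\alpha,\beta,\gamma\}$, and let $j$ be its last element in the union of the six cuts. If $j$ is in no singleton cut, then $\lambda_j\ge1$. Otherwise, by Lemma 4.1(i) and the choice of $j$, membership in a singleton cut implies membership in both corresponding pair cuts. Then $\lambda_j$ equals 1, 2 or 1, according as $j$ lies in one, two or three singleton cuts.

So the support of the integer vector $\lambda$ is a cut, and $c\lambda\ge\kappa+4$. As $c\lambda=3+c(O_i)$, we obtain
$$c(O_i)\ge\kappa+1\qquad(i=1,2,3).\tag{5.3}$$

**v) The overlaps are large.** We claim that $K_\alpha\cap K_\beta\subseteq K_\emptyset$. Suppose $j\in(K_\alpha\cap K_\beta)\setminus K_\emptyset$. By (5.2), $j$ misses two of the three sets $K_{\gamma_i}$, say for $i=1,2$. Since $K_\alpha\subseteq K_{\alpha\gamma_1}\cup K_{\alpha\gamma_2}$, we may assume $j\in K_{\alpha\gamma_1}$. Also $j\in K_\beta\subseteq B_{\beta\gamma_1}$. Lemma 4.1(ii) now gives $j\in K_{\gamma_1}$, a contradiction.

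Put
$$C=K_{\gamma_1}\cup K_{\gamma_2}\cup K_{\gamma_3},\qquad N=K_\emptyset\setminus(K_\alpha\cup K_\beta),$$
$$D_\alpha=(K_\alpha\cap C)\setminus K_\emptyset,\qquad D_\beta=(K_\beta\cap C)\setminus K_\emptyset.$$
By the claim, $O_i\setminus K_\emptyset\subseteq K_{\gamma_i}\cap(D_\alpha\cup D_\beta)$. These three sets are disjoint by (5.2). Since $O_i$ avoids $N$, (5.3) shows that each has capacity at least $1+c(N)$. Therefore
$$c(D_\alpha)+c(D_\beta)\ge3\,(1+c(N)).\tag{5.4}$$

**vi) The overlaps are small.** By (2.5) and the greedy algorithm for polymatroids, some flow sends $\kappa$ units from $Z$, two from $\alpha$ and one from $\beta$. For $X=\emptyset,\alpha,\alpha\beta$, its paths from $Z\cup X$ carry exactly $c(K_X)$ units. So they saturate $K_X$, and each meets it exactly once.

Let $P$ be a path of this flow from $Z+\alpha$, and let $j$ be its element of $K_\alpha$. We claim:

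**(5.5)** If $j\in C$, then $P$ meets $K_\beta$ at or after $j$.

Choose $\gamma=\gamma_i$ with $j\in K_\gamma$, so that $j\in B_{\beta\gamma}$. Let $x$ be the element of $K_{\alpha\beta}$ on $P$. It lies at or after $j$, because $j\in B_{\alpha\beta}$. If $x\in K_\beta$ we are done, so assume otherwise.

Apply Lemma 4.1(ii) to $\alpha\beta$ and $\beta\gamma$. It gives $x\notin B_{\beta\gamma}$, hence $x\ne j$, and $x$ lies in the minimum cut $J$ of that lemma. Some path $Q$ meets $J$ only in $x$. The elements after $x$ on $Q$ are outside $B(J)$, and thus outside $K_\alpha\cup K_{\beta\gamma}$.

The path $R=PxQ$ must meet $K_\alpha$, and can do so only in $j$. Since $j\in B_{\beta\gamma}$, there is an element $h\in K_{\beta\gamma}$ at or after $j$ on $R$. This element lies on $P$ before $x$. By (4.1), $h\in B_{\alpha\beta}$, and so $h\in K_\beta$ by Lemma 4.1(ii).

If $h$ preceded $j$ on $P$, then $h\in B_\alpha$ by (4.1). Then $j$ would lie at or after $h$ on $R$, forcing $h=j$, which is absurd. This proves (5.5).

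Now count the load on $K_\beta$.

- The paths from $\beta$ contribute at least 1.
- By (5.5), the paths from $Z+\alpha$ contribute at least $c(K_\alpha\cap C)$ at or after their element of $K_\alpha$. By (5.2), this is $c(D_\alpha)+c(K_\emptyset\cap K_\alpha)$.
- The paths from $Z$ saturate $(K_\emptyset\cap K_\beta)\setminus K_\alpha$. Since $K_\emptyset\subseteq B_\alpha$, they do so strictly before their element of $K_\alpha$.

No contribution is counted twice, so
$$\kappa+2=c(K_\beta)\ge1+c(D_\alpha)+\kappa-c(N).$$
Thus $c(D_\alpha)\le1+c(N)$. By symmetry, $c(D_\beta)\le1+c(N)$. This contradicts (5.4) and proves c). ∎

**Remark 5.1.** Theorem 2.6 concerns exact realization. By (1.1), no cut function of a digraph lies between $\nu_2$ and $\theta\nu_2$ for $\theta<16/15$. We do not know whether this factor becomes unbounded for path systems with more sources. A common framework for switching paths and coflow polyhedra, asked for in Remark 5.1 of [3], was taken up by Gaillard [2]. We have not determined whether $\nu_3$ can be realized there.
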